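# Matching Supervised Reconstruction With Finitely Many Incomplete Operators

Claude

*Autonomous unpublished manuscript*

## Abstract

A reconstruction function must often be learned from data acquired through a few incomplete operators, without ground truth. Existing guarantees for a small number of operators first identify the signal model, and so require it to be low-dimensional. We show that identification is unnecessary. Let an arbitrary bounded distribution on $\mathbb R^n$ be observed $N$ times through $G$ random operators with $m$ rows each, such as inpainting masks or Gaussian matrices. We construct an unsupervised learner whose mean squared error exceeds that of the best of any $2^d$ reconstruction functions using $k<m$ measurements by at most a constant times
$$\frac1{m-k}\left(\frac{nb}{G}+\frac dN\right).$$
Here $b$ is the bit depth of the signals or, for noisy real-valued signals, an effective bit depth set by the noise level. The number of operators needed depends neither on the distribution nor on the function class. At fixed sampling rates and precision, a number of operators independent of $n$ suffices to approach the Bayes error. For inpainting we prove a matching lower bound, including the factor $b$, over an explicit range of parameters.

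## 1 Introduction

A linear sensing device returns
$$y=Ax+\sigma z,\tag{1}$$
where $x\in\mathbb R^n$ has an unknown distribution $\mu$, the operator $A\in\mathbb R^{m\times n}$ has $m<n$ rows, $z$ is standard Gaussian, and $\sigma\ge0$ is known. When clean signals cannot be acquired, the training set consists of
$$y_i=A_{g_i}x_i+\sigma z_i,\qquad i=1,\dots,N.\tag{2}$$
The signals $x_i\sim\mu$ are independent, and each is seen once, through one of $G$ known operators.

Tachella, Chen and Davies [1] showed that $m\ge n/G$ is necessary for identifying the support of $\mu$. They also showed that $m>k+n/G$ suffices if the support has dimension $k$ and the operators are generic. Since finitely many projections do not determine a general distribution, they concluded that learning requires a low-dimensional model. They left open structured operators and models that are only approximately low-dimensional. Sample complexity is outside the scope of both [1] and its sequel [2].

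In practice, the purpose of the model is to reconstruct as accurately as supervised learning does. This goal makes sense for every $\mu$, and it leads to two questions.

**Q1. Number of Operators.** How large must $G$ be for measurement data to give reconstructions as good as those of an observer who knows $\mu$?

**Q2. Number of Samples.** How many incomplete samples replace a supervised training set?

We answer both by comparing the learner with a supervised competitor that receives $k<m$ measurements. The integer $k$ takes over the role of the model dimension, but it can be chosen freely. Our contributions are as follows.

- We prove an oracle inequality with leading constant one for every bounded distribution. It covers noise, finite samples and structured operators. For noiseless inpainting of $b$-bit images, excess error $\epsilon$ over the competitor is reached in the large-sample limit once
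$$m\ \ge\ k+\frac{1.4\,b}{\epsilon}\cdot\frac nG .$$
- We deduce that every supervised algorithm for quantized signals can be simulated from incomplete data, with an explicit sample overhead.
- We prove a matching lower bound for inpainting. In the worst case, higher precision requires proportionally more operators, and unlimited precision requires exponentially many.

### 1.1 Related Work

**Model Identification.** The closest results are the sensing theorems of [1, 2], surveyed in [3]. AmbientGAN [4] identifies general distributions from Gaussian projections, but uses infinitely many operators. Our results are consistent with the non-identifiability shown in [1], because our learner does not recover $\mu$.

**Measurement Splitting.** Splitting losses recover the posterior mean given part of a measurement, for any $\mu$, if the training masks containing that part jointly cover the image [5, 6, 7]. An independent random mask contains $r$ given pixels with probability at most $(m/n)^r$. This condition therefore needs exponentially many independent masks. We compete with the same kind of estimator using $O(nb/(\epsilon(m-k)))$ masks. Guarantees for a single operator [7, 8] assume invariance of $\mu$ together with a coverage condition.

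**Expectation-Maximization.** Our update of the prior is related to ordered-subsets EM [9]. Its relative entropy potential goes back to [10, 11]. DiffEM [12] uses this potential to bound the misfit to the training observation law, and assumes identifiability to draw conclusions about the signal. We use each operator once, so that the potential controls the error on unseen operators.

**Sequential Prediction.** We borrow three further ideas. The first is that the number of queries needed to learn to answer new queries about a distribution is governed by the description length of one sample [13, 14]. The second is that the chain rule spreads an information budget over a window of predictions [15]. The third is progressive mixing over a function class [16, 17]. Our lower bounds use additive secret sharing and codes defined by local constraints [18].

## 2 Signal Recovery Preliminaries

The operators $A_1,\dots,A_G$ are independent copies of a random matrix $A$, and $\mu$ does not depend on them. Each is used for $N/G$ samples, an integer. Throughout we assume:

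**A1** The rows $a_1^\top,\dots,a_m^\top$ of $A$ are i.i.d. with $\mathbb E\,aa^\top=I/n$. The measure $\mu$ is supported in a known compact convex set $\mathcal K$, and either

- (a) $|a^\top x|\le1$ for all $x\in\mathcal K$, almost surely, in which case we put $s=1+\sigma^2$; or
- (b) $a\sim\mathcal N(0,I/n)$ and $\|x\|^2\le n$ on $\mathcal K$, in which case we put $s=17+\sigma^2$.

Case (a) also implies $\|x\|^2\le n$. It includes uniformly sampled rows of any orthogonal matrix $U$, with $\mathcal K=\{x:\|Ux\|_\infty\le1\}$. We call the case $U=I$ *inpainting*.

We write $y(j)$ for an entry of $y$, and $y_{\le j},A_{\le j}$ for the first $j$ entries and rows. A *function of $j$ measurements* is a Borel map $f$ with values in $\mathcal K$. Its risk on a new signal and a new operator is
$$R(f)=\frac1n\mathbb E\,\|x-f(y_{\le j},A_{\le j})\|^2 .$$
Restricting values to $\mathcal K$ loses nothing, since projection onto $\mathcal K$ cannot increase the error.

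The smallest such risk, $\operatorname{mmse}(j)$, is attained by the posterior mean under $\mu$. It is the limit of what supervised learning can achieve. Recovery guarantees for known, approximately low-dimensional distributions can be found in [19, 20].

We fix $0\le k<m$ and put $\Delta=m-k$. A *learner* maps the data (2) to a function $\hat f$ of $m$ measurements. The expectation in $\mathbb ER(\hat f)$ is over the training operators and samples. Logarithms are natural unless indicated.

## 3 Optimal Reconstruction at Any Precision?

Does a moderate number of operators suffice under **A1** alone? It does not, because an exact real number can hide arbitrarily much information.

**Proposition 3.1.** *Consider inpainting with $\sigma=0$ and $m/2\le k<m\le n/30$. For every $G$, $N$ and learner, there is a distribution $\mu$ on $[-1,1]^n$ with*
$$\operatorname{mmse}(k)\le2e^{-m/4}\qquad\text{and}\qquad \mathbb ER(\hat f)\ge0.9\,(1-Ge^{-m/4}).$$

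*Proof.* Let $r=\lceil m/4\rceil$ and $\eta=\min\{0.01,e^{-m/8}\}$. Fix a parameter $\theta_S\in\mathbb F_2^n$ for each set $S$ of $r$ pixels. To generate a signal, draw $\xi\in\mathbb F_2^n$ uniformly. Independently for each $S$, give each pixel of $S$ a share in $\mathbb F_2^n$, uniformly subject to the shares summing to $\xi+\theta_S$. Pixel $i$ has sign $(-1)^{\xi(i)}$, and its magnitude in $[1-\eta,1]$ encodes all its shares.

Given $\theta$, any $r$ distinct pixels reveal $\xi$. The first $k$ rows contain fewer than $r$ distinct pixels only if at least $r$ rows repeat an earlier one. This has probability at most
$$\binom mr(m/n)^r\le(4em/n)^r\le e^{-m/4}.$$
Hence $\operatorname{mmse}(k)\le\eta^2+e^{-m/4}$.

Now draw $\theta$ uniformly, and let $M$ be the test mask. By the same estimate, with probability at least $1-Ge^{-m/4}$ no other mask shares $r$ pixels with $M$. On this event, take $i\notin M$ and flip bit $i$ of $\theta_S$ for all $S\subset M$. Incomplete sets of shares are uniform, so measurements through the other masks keep their law. For measurements through $M$, the change is equivalent to flipping the unobserved bit $\xi(i)$.

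The sign of test pixel $i$ is therefore uniform given all the data, and its mean squared error is at least $(1-\eta)^2$. At least $29n/30$ pixels lie outside $M$. The bound thus holds on average over $\theta$, and hence for some $\theta$. ∎

## 4 Optimal Reconstruction at Finite Precision

Noise or quantization removes this obstruction. From now on we assume:

**A2** One of the following holds.

- (a) $\sigma>0$. We fix any $\kappa>0$ and put $\mathcal C=\frac n2\log(1+\kappa/\sigma^2)$ and $\delta=\mathbb P(\|A\|^2>\kappa)$.
- (b) $\mu$ is supported on a known finite set $\mathcal Q\subset\mathcal K$. We put $\mathcal C=\log|\mathcal Q|$ and $\delta=0$.

Case (a) places no condition on $\mu$. For Gaussian operators, $\kappa=9$ gives $\delta\le e^{-n/2}$ [21]. For sampled rows of an orthogonal matrix, $\|A\|^2$ is the largest multiplicity of a row, so $\delta\le n/\kappa!$ for integer $\kappa$.

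The main example of case (b) is the set $\mathcal Q_b$ of all $b$-bit images. Its pixel values are the midpoints of $2^b$ equal subintervals of $[-1,1]$, and $\mathcal C=nb\log2$.

**Learning to inpaint binary images.** An example shows the mechanism. Let $\sigma=0$, let $\mu$ be any distribution on $\{\pm1\}^n$, and suppose that the laws $A_g\mu$ of the measurements are known. Start from the uniform distribution $\nu_0$ and correct one marginal at a time:
$$\nu_g(v)=\nu_{g-1}(v)\,\frac{(A_g\mu)(A_gv)}{(A_g\nu_{g-1})(A_gv)}.$$
Then
$$\mathrm{KL}(\mu\|\nu_{g-1})-\mathrm{KL}(\mu\|\nu_g)=\mathrm{KL}(A_g\mu\|A_g\nu_{g-1}),$$
and these terms sum to at most $n\log2$. Each term tests $\nu_{g-1}$ on an operator it has never seen.

By the chain rule, a typical one of the last $\Delta$ rows is predicted from its predecessors with excess logarithmic loss at most $n\log2/(G\Delta)$. That row is a uniformly random pixel, so predicting it amounts to reconstructing the image. At no point does $\nu_g$ need to be close to $\mu$.

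Our necessary condition shows that the rate suggested by this example cannot be improved.

**Theorem 4.1.** *There are absolute constants $c,C_0>0$ with the following property. Consider inpainting with $\sigma=0$. For integers $b,J\ge1$, put $d=Jnb$, $H=\min\{G,N/J\}$ and $\rho=\min\{1,n/(H\Delta)\}$. Suppose that*
$$m\ge C_0\max\{\Delta,\log(Jn)\},\qquad \rho\ge C_0\max\{m/n,\ m/\Delta^2\}.\tag{3}$$
*Then there is a class $\mathcal F$ of at most $2^d$ functions of $k$ measurements such that every learner satisfies, for some $\mu$ on $\mathcal Q_b$,*
$$\mathbb ER(\hat f)-\min_{f\in\mathcal F}R(f)\ \ge\ c\min\left\{1,\frac1\Delta\left(\frac{nb}G+\frac dN\right)\right\}.\tag{4}$$
*The same holds for $0<\sigma\le1/\log n$ with $b=\lfloor\frac14\log_2(1/\sigma)\rfloor$.*

If $m/n$ and $\Delta/m$ are small constants, $J=1$ and $n$ is large, then (3) covers all $G\le n^2/(C_0m\Delta)$. The first term of (4) persists with unlimited data.

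Our main theorem is the corresponding sufficient condition.

**Theorem 4.2.** *Assume **A1** and **A2**. Let $\mathcal F$ be a countable class of functions of $k$ measurements, with positive weights $w(f)$ summing to one. For every $\mu$ and every $f\in\mathcal F$, the learner of Section 5 satisfies*
$$\mathbb ER(\hat f)\ \le\ R(f)+\frac{2s}{m-k}\left(\frac{\mathcal C}G+\frac{\log(1/w(f))}N\right)+14\sqrt\delta.\tag{5}$$

Both theorems are proved in Appendix A. The essential feature of (5) is that the complexity of the class is divided by $N$ and not by $G$. A class rich enough to memorize every training operator needs more samples, but no more operators.

With uniform weights, (5) and the trivial estimator $\hat f=0$ show that (4) is the minimax order in the range (3). In the noisy case, take $\kappa=\lceil\log n\rceil$. Then $\mathcal C=O(n\log(1/\sigma))$ and $\delta\le n^{-4}$ for large $n$, so the bounds again match.

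The following consequence answers **Q1**.

**Corollary 4.3.** *Under **A1** and **A2**, there is a learner such that, for every $\mu$,*
$$\limsup_{N\to\infty}\mathbb ER(\hat f)\le\operatorname{mmse}(k)+\frac{2s\,\mathcal C}{G(m-k)}+14\sqrt\delta .$$

*Proof.* Take a countable family $\mathcal F$ that is dense among continuous $\mathcal K$-valued functions, for uniform convergence on compact sets. For any $\mu$, the posterior mean is an $L^2$ limit of continuous functions, which we may project onto $\mathcal K$. Dominated convergence gives $\inf_{\mathcal F}R=\operatorname{mmse}(k)$. Let $N\to\infty$ in (5), then take the infimum over $f$. ∎

For Gaussian operators, the excess is at most
$$(17+\sigma^2)\log(1+9/\sigma^2)\,\frac{n}{G(m-k)}+14e^{-n/4}.$$
Fix $\sigma>0$ and consider any sequence of distributions with a limiting Bayes curve $\operatorname{mmse}(\lfloor\alpha n\rfloor)\to M(\alpha)$. Since $M$ is monotone, it is continuous at all but countably many $\alpha$. At such a rate, take $m=\lfloor\alpha n\rfloor$ and $k/n$ slightly below $\alpha$. Then a number of operators independent of $n$ attains error $M(\alpha)+\epsilon$, so the comparison holds at the same sampling rate.

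The next consequence answers **Q2**.

**Corollary 4.4.** *Assume **A1** and **A2**(b). Let any supervised algorithm produce a function $f_{\rm sup}$ of $k$ measurements from $N_0$ clean signals. There is an unsupervised learner such that, for every $\mu$,*
$$\mathbb ER(\hat f)\le\mathbb ER(f_{\rm sup})+\frac{2s\,\mathcal C}{m-k}\left(\frac1G+\frac{N_0}N\right).$$

*Proof.* Draw and fix the random seed of the algorithm, including any measurements it simulates. It then has at most $|\mathcal Q|^{N_0}$ possible outputs. Apply (5) to these with uniform weights, and average over the seed. ∎

When $b$, $\sigma$ and $\Delta/n$ are fixed, each clean image can thus be replaced by $O(1/\epsilon)$ incomplete ones, all acquired through the same $O(1/\epsilon)$ masks.

**Testing on the training operators.** To reconstruct a new signal observed through $A_g$, train on the other $G-1$ operators. Then (5) holds with $G-1$ and $N(G-1)/G$ in place of $G$ and $N$. The proofs of Proposition 3.1 and Theorem 4.1 also cover this setting.

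**Masks without repeated rows.** Suppose that $A$ consists of $m$ distinct rows of an orthogonal matrix $U$, chosen uniformly and in random order, and $\mathcal K=\{x:\|Ux\|_\infty\le1\}$. Then (5) holds with $\kappa=1$ and $\delta=0$ if $R$ denotes the mean squared error per unobserved coefficient. This is verified at the end of Appendix A.1.

## 5 Algorithms

The learner maintains a prior $\nu$ and reconstructs with its posterior means. The functions in $\mathcal F$ serve only to detect errors in $\nu$.

### 5.1 Reconstruct With a Model

Let $\nu^j$ be the posterior given $(y_{\le j},A_{\le j})$ under the prior $\nu$, and let $\hat x_j$ be its mean. Define
$$f_\nu(y,A)=\frac1\Delta\sum_{j=k}^{m-1}\hat x_j .$$
A competitor $f$ bets that the next measurement will deviate from the prediction of $\nu$ towards its own:
$$\lambda_j=\frac1s\,a_{j+1}^\top\big(f(y_{\le k},A_{\le k})-\hat x_j\big),\qquad
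\Lambda_{\nu,A,f}(y)=\prod_{j=k}^{m-1}\frac{\exp\big(\lambda_jy(j+1)-\sigma^2\lambda_j^2/2\big)}{\int\exp(\lambda_ja_{j+1}^\top v)\,\nu^j(dv)}.\tag{6}$$
If $A$ is fixed and $y=Av+\sigma z$ with $v\sim\nu$, each factor has conditional mean one given $y_{\le j}$. Therefore
$$\mathbb E_{v\sim\nu,\,z}\,\Lambda_{\nu,A,f}(Av+\sigma z)=1.\tag{7}$$

### 5.2 Learn the Model

To handle singular distributions, we move part of the measurement noise into the signal.

- Under **A2**(a), let $\tau=\sigma/\sqrt\kappa$, let $q_0=\mathcal N(0,(1+\tau^2)I)$, and let $\mathcal M$ be the probability measures on $\mathcal K$.
- Under **A2**(b), let $\tau=0$, let $q_0$ be uniform on $\mathcal Q$, and let $\mathcal M$ be the probability measures on $\mathcal Q$.

Put
$$p_\nu=\nu*\mathcal N(0,\tau^2I),\qquad \Pi(q)=\arg\min_{\nu\in\mathcal M}\mathrm{KL}(p_\nu\|q).$$
Call $A$ *admissible* if $\tau^2\|A\|^2\le\sigma^2$, which has probability $1-\delta$. For admissible $A$, let $\zeta_A\sim\mathcal N(0,\sigma^2I-\tau^2AA^\top)$. If $u\sim p_\nu$ is independent of $\zeta_A$, then $Au+\zeta_A$ has the law of $Av+\sigma z$ with $v\sim\nu$.

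**Proposed Method.** Order the samples by operator and set $\nu_0=\Pi(q_0)$. For $g=1,\dots,G$:

1. If $A_g$ is admissible, put $\Lambda_{g,f}=\Lambda_{\nu_{g-1},A_g,f}$. Otherwise put $\Lambda_{g,f}\equiv1$.
2. For each sample $i$ with $g_i=g$, define normalized weights and their mixture by
$$w_i(f)\propto w(f)\prod_{i'<i}\Lambda_{g_{i'},f}(y_{i'}),\qquad \bar\Lambda_i=\sum_fw_i(f)\Lambda_{g,f}.$$
3. Put $\Lambda_g=\frac GN\sum_{i:g_i=g}\bar\Lambda_i$. If $A_g$ is admissible, set
$$q_g(du)=\mathbb E\,\Lambda_g(A_gu+\zeta_{A_g})\;p_{\nu_{g-1}}(du),\qquad \nu_g=\Pi(q_g),$$
where the expectation is over $\zeta_{A_g}$. Otherwise set $\nu_g=\nu_{g-1}$.

The output is $\hat f=\frac1G\sum_{g=1}^Gf_{\nu_{g-1}}$.

By (7), each $q_g$ is a probability measure. Under **A2**(b), $\Pi$ is the identity and every $\nu_g$ has full support on $\mathcal Q$, so the posteriors are defined even when $\sigma=0$.

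## 6 Limitations

The results are information-theoretic. The learner uses exact posteriors and sums over $\mathcal F$. We do not claim that it is efficient, and we report no experiments.

The bounds hold in expectation over the operators for each fixed $\mu$, and the noise level must be known. Operators that acquire rows in correlated groups, such as entire lines of $k$-space, fall outside **A1**. Optimality is proved only for inpainting in the range (3). We do not know whether Gaussian operators also require the factor $\log(1/\sigma)$.

## 7 Conclusions

A signal distribution need not be low-dimensional, or even identifiable, for incomplete measurements to teach nearly optimal reconstruction. The number of operators is governed by the information in one signal, while the number of samples is governed by the complexity of the competitor. The overhead $n/G$, found in [1] by counting dimensions, thus describes the cost of missing ground truth for arbitrary distributions, once it is scaled by the precision and the target accuracy.

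## A Proofs

### A.1 The sufficient condition

We use the following property of information projections.

**Lemma A.1** (Theorems 2.1 and 2.2 in [10]). *Let $\mathcal E$ be a convex set of probability measures, closed in total variation, with $\inf_{p\in\mathcal E}\mathrm{KL}(p\|q)<\infty$. The infimum is attained at a unique $p^*$, and for all $p\in\mathcal E$,*
$$\mathrm{KL}(p\|q)\ge\mathrm{KL}(p\|p^*)+\mathrm{KL}(p^*\|q).$$

Under **A2**(a), the set $\{p_\nu:\nu\in\mathcal M\}$ is convex. It is compact in total variation, by weak compactness of $\mathcal M$ and Scheffé's lemma. The bound $|\log\Lambda_{\nu,A,f}(y)|\le c_A(1+\|y\|)$ holds uniformly in $\nu$ and $f$, where $c_A$ is bounded under **A1**(a) and polynomial in $\|A\|$ under **A1**(b). Hence all divergences and expected log-bets below are finite.

Gaussian convolution is injective, so $\Pi(q_g)$ is uniquely defined. Its objective is continuous in $\nu$ by dominated convergence, so it is measurable in the data by the measurable maximum theorem. In both cases of **A2**,
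$$\mathrm{KL}(p_\mu\|p_{\Pi(q_g)})\le\mathrm{KL}(p_\mu\|q_g).\tag{8}$$

The next lemma limits the total gain of the bets. Let $P_g$ be the law of $A_gx+\sigma z$ given $A_g$.

**Lemma A.2.** *For every realization of the training data, $\sum_{g=1}^G\int\log\Lambda_g\,dP_g\le\mathcal C$.*

*Proof.* Put $\Phi_g=\mathrm{KL}(p_\mu\|p_{\nu_g})\ge0$. Under **A2**(b), $\Phi_0\le\log|\mathcal Q|$. Under **A2**(a), (8) and convexity give
$$\Phi_0\le\mathbb E\,\mathrm{KL}\big(\mathcal N(x,\tau^2I)\|q_0\big)=\frac n2\log\frac{1+\tau^2}{\tau^2}+\frac{\mathbb E\|x\|^2+n\tau^2}{2(1+\tau^2)}-\frac n2\le\mathcal C .$$
If $A_g$ is admissible, (8) and Jensen's inequality give
$$\Phi_{g-1}-\Phi_g\ge\int\log\mathbb E\,\Lambda_g(A_gu+\zeta_{A_g})\;p_\mu(du)\ge\int\log\Lambda_g\,dP_g .$$
Otherwise both $\Phi_{g-1}-\Phi_g$ and $\log\Lambda_g$ vanish. Summing over $g$ proves the claim. ∎

A competitor that beats the current model gains in proportion to $\Delta$.

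**Lemma A.3.** *Fix $f$ and $\nu\in\mathcal M$, with $\nu$ of full support under **A2**(b). For a new pair $(y,A)$ from (1),*
$$\mathbb E\big[\mathbf 1\{A\text{ admissible}\}\log\Lambda_{\nu,A,f}(y)\big]\ge\frac\Delta{2s}\big(R(f_\nu)-R(f)-14\sqrt\delta\big).$$

*Proof.* Fix $j$. Write $a=a_{j+1}$, $h=f(y_{\le k},A_{\le k})-\hat x_j$ and $e=x-\hat x_j$. The logarithm of factor $j$ in (6) is
$$\lambda_ja^\top e+\lambda_j\sigma z(j+1)-\frac{\sigma^2\lambda_j^2}2-\psi_j,\qquad \psi_j=\log\int \exp\big(\lambda_ja^\top(v-\hat x_j)\big)\,\nu^j(dv)\ge0.\tag{9}$$
Condition on $(x,y_{\le j},A_{\le j})$. This fixes $h$, $e$ and $\nu^j$, while $a$ and $z(j+1)$ remain independent with their original laws. Put $\alpha=\|h\|/\sqrt n\le2$. We claim that
$$\mathbb E_a\psi_j\le\frac{(s-\sigma^2)\alpha^2}{2s^2}.\tag{10}$$

Under **A1**(a), Hoeffding's lemma gives $\psi_j\le\lambda_j^2/2$, and (10) follows from $\mathbb E_a\lambda_j^2=\alpha^2/s^2$.

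Under **A1**(b), let $v\sim\nu^j$, $t=\lambda_ja^\top(v-\hat x_j)$ and $\gamma=\|v-\hat x_j\|/\sqrt n$. Then $\mathbb E_vt=0$, $\gamma\le2$ and $\mathbb E_v\gamma^2\le1$. Jensen's inequality and $\exp t\le1+t+\frac12t^2\exp|t|$ give
$$\mathbb E_a\psi_j\le\tfrac12\mathbb E_{v,a}\big[t^2\exp|t|\big].$$
For fixed $v$, we have $t=\alpha\gamma XY/s$ with $X,Y$ standard normal and possibly correlated. Also $\alpha\gamma/s\le4/17$. The function $\phi(r)=r^2\exp(4r/17)$ is increasing and convex on $[0,\infty)$, and $|XY|\le(X^2+Y^2)/2$. Thus
$$\mathbb E\phi(|XY|)\le\mathbb E\phi(X^2)=3(17/9)^{5/2}<17,$$
which proves (10).

By isotropy and (10), the conditional expectation of (9) is at least
$$\frac{2h^\top e-\|h\|^2}{2sn}=\frac{\|x-\hat x_j\|^2-\|x-f(y_{\le k},A_{\le k})\|^2}{2sn}.$$
Summing over $j$ and using convexity of the squared norm gives
$$\mathbb E\log\Lambda_{\nu,A,f}(y)\ge\frac\Delta{2s}\big(R(f_\nu)-R(f)\big).$$

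It remains to remove the inadmissible operators. Given $A$, the second term of (9) has mean zero, and the last two contributions are nonpositive. Moreover, $\mathbb E(a^\top h)^2(a^\top e)^2\le48$ in both cases of **A1**. The Cauchy–Schwarz inequality gives
$$\mathbb E\big[\mathbf 1\{A\text{ inadmissible}\}\log\Lambda_{\nu,A,f}(y)\big]\le7\Delta\sqrt\delta/s .$$
Subtracting completes the proof. ∎

*Proof of Theorem 4.2.* Given the operators and the earlier samples, $\bar\Lambda_i$ is fixed and $y_i\sim P_{g_i}$. Lemma A.2 and concavity of the logarithm therefore give
$$\mathcal C\ge\frac GN\sum_{i=1}^N\mathbb E\int\log\bar\Lambda_i\,dP_{g_i}=\frac GN\,\mathbb E\sum_{i=1}^N\log\bar\Lambda_i(y_i).$$
The normalizing constants of the weights telescope, so for every $f\in\mathcal F$,
$$\prod_{i=1}^N\bar\Lambda_i(y_i)=\sum_{f'}w(f')\prod_{i=1}^N\Lambda_{g_i,f'}(y_i)\ge w(f)\prod_{i=1}^N\Lambda_{g_i,f}(y_i).$$
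If $g_i=g$, the pair $(y_i,A_g)$ is independent of $\nu_{g-1}$. We may thus apply Lemma A.3 conditionally on $\nu_{g-1}$, which yields
$$\mathcal C+\frac GN\log\frac1{w(f)}\ge\frac\Delta{2s}\sum_{g=1}^G\big(\mathbb ER(f_{\nu_{g-1}})-R(f)-14\sqrt\delta\big).$$
By convexity, $R(\hat f)\le\frac1G\sum_gR(f_{\nu_{g-1}})$. This gives (5). ∎

For masks without repeated rows, $\|A\|=1$ and only Lemma A.3 changes. Apply Hoeffding's lemma in (9) before averaging over $a_{j+1}$. The expectation of (9) is then at least
$$\frac1{2s}\mathbb E\Big[\big(a_{j+1}^\top(x-\hat x_j)\big)^2-\big(a_{j+1}^\top(x-f(y_{\le k},A_{\le k}))\big)^2\Big].$$
By exchangeability, $a_{j+1}$ can be replaced by a uniformly chosen row outside $A$. This gives the lemma for the error per unobserved coefficient.

### A.2 The necessary condition

The proof of Theorem 4.1 uses signals drawn from an unknown translate of a linear code. The code is built so that $k$ pixels decode a secret, while $m$ pixels reveal only a few parity checks of the translate.

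**Parameters.** Put $c_1=2^{-15}$ and $c_0=c_1/10$, and define
$$\beta=\lceil c_0\rho n/m\rceil,\qquad p=\beta m/n,\qquad b'=\min\{b,\lfloor1/(8p)\rfloor\},\qquad \varepsilon=b'p.$$
Below, *large* means exceeding any required absolute constant once $C_0$ is large enough, and *small* is understood likewise.

By (3), $c_0\rho\le p\le2c_0\rho$, and the quantities $\beta$, $n/m$, $m/\Delta$ and $p\Delta^2/m$ are large. Hence $p\Delta$ and $pm$ are large. Also,
$$p\le\varepsilon\le\tfrac18,\qquad \varepsilon\ge c_0\min\{1,nb/(H\Delta)\}.$$
Since $1/H\ge\frac12(1/G+J/N)$, it suffices to prove an excess risk of at least $\varepsilon/300$.

Divide the pixels into three kinds:

- $n_t=\lceil\varepsilon n\rceil\le2\varepsilon n$ *targets*;
- $n_c\in[n/4,n/2]$ *carriers*, arranged in blocks of size $\beta$;
- the remaining *label pixels*, of which there are at least $n/4$.

A target or label pixel stores one bit, displayed as $\pm(1-2^{-b})$. A carrier stores an element of $\mathbb F_2^{b'}$, displayed through a fixed injection into the pixel values. Let $\omega\le1$ be the variance of the displayed value of a uniform element. We identify a mask with its set of pixels, and write $S^j$ for the pixels selected by the first $j$ rows of a random mask.

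**Step 1: The code.** Let $W=\mathbb F_2^{n_t}\times(\mathbb F_2^{b'})^{n_c}$. Assign a binary matrix $M_i$ with $\ell$ columns to each target and carrier, where $\ell$ is chosen below. It has one row for a target and $b'$ rows for a carrier. Let $V\subset W$ consist of the words
$$v(i)=\begin{cases}M_iu,&i\text{ a target},\\ M_iu+\pi_B,&i\text{ a carrier in block }B,\end{cases}$$
for all *secrets* $u\in\mathbb F_2^\ell$ and *pads* $\pi_B\in\mathbb F_2^{b'}$.

For a pixel set $S$, eliminate the pads by subtracting, in each block, the first observed carrier from the others. Together with the observed targets, this leaves $M_Su$ for a matrix $M_S$ with
$$Z(S)=|S\cap\text{targets}|+b'\sum_B(|S\cap B|-1)_+$$
rows. Thus $v|_S$ determines $u$ if $\operatorname{rank}M_S=\ell$. The codimension of $V|_S$ in $W|_S$ is $r(S)=Z(S)-\operatorname{rank}M_S$.

Add a random pixel to a set of at most $m$ pixels. It is a target with probability at most $2\varepsilon$, and it falls in an occupied block with probability at most $p$. The increment of $Z$ therefore has mean at most $3\varepsilon$ and second moment at most $3b'\varepsilon$. The Efron–Stein inequality, applied by deleting one row at a time, gives
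$$\operatorname{Var}Z(S^k)\le3b'\varepsilon m=\frac{3m}{p\Delta^2}(\varepsilon\Delta)^2.\tag{11}$$
Set $\ell=\lfloor\mathbb EZ(S^k)-\varepsilon\Delta\rfloor$. The targets alone give $\mathbb EZ(S^k)\ge\varepsilon k/2$, so $1\le\ell\le3\varepsilon m$.

Choose the $M_i$ independently and uniformly. For fixed $S$, the matrix $M_S$ is then uniform. Counting right and left kernel vectors gives
$$\mathbb P(\operatorname{rank}M_S<\ell)\le2^{\ell-Z(S)},\qquad \mathbb E\,2^{r(S)}\le1+2^{Z(S)-\ell}.$$
By (11), $Z(S^k)\ge\ell+\varepsilon\Delta/2$ outside an event of small probability. Hence $\mathbb P(\operatorname{rank}M_{S^k}<\ell)$ is small. Jensen's inequality and (11) also give
$$\mathbb Er(S^m)\le1+\mathbb E(Z(S^m)-\ell)_+\le2+3\varepsilon\Delta+\sqrt{\operatorname{Var}Z(S^k)}+\varepsilon\Delta\le6\varepsilon\Delta .$$
Finally, the probability that some nonzero secret gives fewer than $n_t/4$ nonzero targets is at most $2^\ell e^{-n_t/8}<1/4$.

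Applying Markov's inequality twice with factor four, we can fix the matrices so that:

- **(P1)** $\mathbb P(\operatorname{rank}M_{S^k}<\ell)\le10^{-3}$.
- **(P2)** $\mathbb Er(S^m)\le24\varepsilon\Delta$.
- **(P3)** Words with different secrets differ in at least $n_t/4$ targets.

**Step 2: The inferred code.** Let $L=\lfloor c_1n/(p\Delta)\rfloor$. Since $c_1n/(p\Delta)\ge5\max\{H,n/\Delta\}$, we have $L\ge2H+1$. For independent masks $S_1,\dots,S_L$, define the analogue of the inferred signal set of [1]:
$$\hat V=\{v\in W:\ v|_{S_g}\in V|_{S_g}\text{ for all }g\}\supset V.$$
By (P2),
$$\mathbb E\operatorname{codim}\hat V\le24\varepsilon\Delta L\le24c_1nb'.\tag{12}$$
Call a target $i$ *ambiguous* for $S_g$ if some $e\in\hat V$ has $e|_{S_g}=0$ and $e(i)=1$. Call $S_g$ *good* if fewer than $n_t/8$ targets are ambiguous for it. We claim that
$$\mathbb P(S_1\text{ is good})<1/2.\tag{13}$$

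Say that a mask *links* a carrier if it contains that carrier and another from the same block. Let $D$ be the number of carriers linked by at least one good mask. We bound $\mathbb ED$ in two ways.

Take $v\in\hat V$ and choose $v_g\in V$ agreeing with $v$ on $S_g$. Then $v-v_g\in\hat V$ vanishes on $S_g$, so $v=v_g$ at every target that is not ambiguous for $S_g$. By (P3), all $v_g$ with $S_g$ good have the same secret $u$.

Subtract from $v$ the word with secret $u$ and zero pads. The result takes equal values at any two carriers that share a block and a good mask. These equalities define a graph with $D$ non-isolated vertices, and hence a subspace of codimension at least $b'D/2$. Allowing for the choice of $u$ gives $\operatorname{codim}\hat V\ge b'D/2-\ell$. This is also true if no mask is good. By (12),
$$\mathbb ED\le48c_1n+6pm\le49c_1n.\tag{14}$$

For the other direction, let $q$ be the probability that a mask links a given carrier. Require that carrier in the first half of the rows, and another from its block in the second half. This gives
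$$q\ge\frac{\lfloor m/2\rfloor}{2n}\cdot\frac{\lfloor m/2\rfloor(\beta-1)}{2n}\ge\frac{pm}{20n},\qquad Lq\ge\frac{c_1m}{40\Delta}\ge1.$$
The number $X_g$ of carriers linked by $S_g$ has mean $n_cq\ge pm/80$. Adding one row changes it by at most two, and does so with probability at most $p$. Efron–Stein gives $\operatorname{Var}X_g\le4pm$. As $pm$ is large, $X_g\ge n_cq/2$ with probability at least $3/4$.

Suppose that (13) fails. By symmetry, $\mathbb E[X_g\mathbf 1\{S_g\text{ good}\}]\ge n_cq/8$ for every $g$. The number $d_i$ of masks linking carrier $i$ is binomial with mean $Lq\ge1$, so $\mathbb Ed_i^2\le2(Lq)^2$. By Cauchy–Schwarz,
$$\frac{Ln_cq}8\le\mathbb E\sum_id_i\,\mathbf 1\{i\text{ is linked by a good mask}\}\le Lq\sqrt{2n_c\,\mathbb ED}.$$
Thus $\mathbb ED\ge n_c/128\ge64c_1n$, contradicting (14). This proves (13). In particular, the expected number of targets ambiguous for $S_1$ is at least $n_t/16$.

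**Step 3: The distributions and the competitor.** Choose $J$ binary words on the label pixels with pairwise distances at least $n/16$. A random choice succeeds with positive probability because $J^2e^{-n/32}<1$.

For $\theta=(\theta_1,\dots,\theta_J)\in W^J$, define $\mu_\theta$ as follows. Draw a label $h\in\{1,\dots,J\}$, a secret and all pads independently and uniformly, giving a word $v\in V$. Display the $h$th label word together with $\theta_h+v$.

The competitor $f_\theta$ first identifies the label from its $k$ measurements. By (3), this fails with probability at most $Je^{-k/16}\le n^{-2}$, in which case it outputs zero. Otherwise it outputs the label pixels exactly and proceeds as follows.

- If $\operatorname{rank}M_{S^k}=\ell$, it recovers the secret, all targets and all blocks meeting $S^k$. It outputs the mean carrier value on the other blocks.
- If the rank is smaller, it outputs zero on the targets and the mean value on all carriers.

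Let $U_j$ count the carriers in blocks disjoint from $S^j$. Each carrier is marginally uniform, and $n_c-U_k\le k\beta\le pn$. By (P1), under $\mu_\theta$,
$$nR(f_\theta)\le\omega\,\mathbb EU_k+10^{-3}(n_t+pn)+4/n.\tag{15}$$
The class $\mathcal F=\{f_\theta\}$ has at most $|W|^J\le2^d$ members.

**Step 4: The error of any learner.** Draw $\theta$ uniformly, and reveal all training and test labels to the learner. The number of training operators through which the test label has been observed is at most $G$ and has mean at most $N/J$. It is therefore at most $2H$ with probability at least $1/2$. This event depends only on the labels, which are independent of the masks.

On this event, list the test mask as $S_1$, followed by the other masks through which its label was observed. Complete the list with independent masks to length $L$.

Let $i$ be ambiguous for $S_1$, with witness $e\in\hat V$, and let $h$ be the test label. Replace $\theta_h$ by $\theta_h+e$. Since $e|_{S_g}\in V|_{S_g}$, every training observation keeps its law. The test word is translated by $e$, which preserves its measurement and flips target $i$. The prior on $\theta$ is invariant under this replacement, so target $i$ is uniform given all the data. Its mean squared error is at least $1/4$.

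By Step 2, the total expected error on the targets is at least $\frac12\cdot\frac{n_t}{16}\cdot\frac14$. In addition, a carrier whose block misses the test mask is uniform given the data, because its pad is unobserved. Averaged over $\theta$,
$$n\,\mathbb ER(\hat f)\ge n_t/128+\omega\,\mathbb EU_m.\tag{16}$$
Since $U_k-U_m\le\beta\Delta\le\varepsilon n\Delta/m$, subtracting (15) from (16) gives an average excess risk of at least
$$\varepsilon\left(\frac1{128}-\frac3{1000}-\frac\Delta m\right)-\frac4{n^2}\ \ge\ \frac\varepsilon{250}.$$
Some $\theta$ attains this bound, which proves the noiseless statement.

**Step 5: Noise.** The bound (16) remains valid, since a learner with noiseless data could add the noise itself. The competitor first rounds each measurement to the nearest pixel value, and outputs zero if the result is inconsistent with $\mu_\theta$.

Half the spacing between pixel values is $2^{-b}\ge\sigma^{1/4}$. Since $n$ is large, the probability of any rounding error is at most
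$$2k\exp(-\sigma^{-3/2}/2)\le2n\exp\big(-(\log n)^{3/2}/2\big)\le n^{-2}.$$
The competitor's risk increases by at most $4/n^2$, leaving an excess of at least $\varepsilon/300$. ∎
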